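# Jointly valid v-values at the minimax rate, and the price of independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The v-value of Liley and Wallace combines a p-value and a covariate into one p-value, using rejection regions fitted to other observations. Their guarantee concerns one v-value at a time, whereas most multiple testing procedures need control of the joint law. We construct v-values, fitted to the data under test, such that each null v-value is valid conditionally on all the others. This holds in finite samples, for arbitrary non-null data. With about $N$ associations, $d-1$ covariates and $\beta$-smooth optimal boundaries, the loss of power relative to the oracle is of order $N^{-2\beta/(2\beta+d)}$. At every sparsity this rate is minimax, even among procedures that are only marginally valid. We also find the minimax rate when null v-values must be independent and uniform. For dense signals, independence costs exactly one extra dimension. For sufficiently sparse signals, no such procedure improves on the rate of sample splitting.

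**KEYWORDS:** conditional false discovery rate, covariates, minimax rate, multiple testing, v-value

## 1 | INTRODUCTION

Genomic association studies test many hypotheses, of which few are false. Each p-value often comes with a covariate, such as the p-value of the same variant for a related disease. The best way to combine the two depends on their unknown joint distribution, so rejection regions must usually be learnt from the observations that they will be used to test.

The conditional false discovery rate (cFDR) of Andreassen et al. (2013) supplies one family of regions. Liley and Wallace (2021) defined the *v-value* of an observation as the null probability of the smallest such region containing it. Their main result (their Theorem 3.1) states that this is a valid p-value, provided that the null law is known and the regions are computed from a fixed set of points. In practice each observation, or block of observations, is left out in turn.

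The resulting v-values are dependent. The theorem therefore does not justify the Benjamini–Hochberg (B-H) procedure (Benjamini and Hochberg, 1995), the Šidák correction or iteration over several covariates. Marginal validity is insufficient for B-H even under quite structured dependence (Li and Zhang, 2027). In addition, cFDR regions do not generally converge to the optimal ones.

Our main contribution is to strengthen marginal validity to validity *conditional on every other v-value*, and to show that this costs nothing in the minimax rate of convergence to optimal power. We also (a) obtain finite-sample error control for the standard procedures, (b) construct exactly independent v-values and (c) determine the sharp cost of independence at every sparsity, over all procedures.

We begin with an example and definitions. We then give the construction and its rates, and compare it with other methods. Longer proofs are in the Appendix.

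### 1.1 | Motivating example

Take two hypotheses and a uniform null law on the unit square. With one training point $(a,b)\in(0,1)^2$, the truncated cFDR score of Liley and Wallace (2021, Equation 15) at $(p,q)$ is $p$ if $q<b$, and $\min\{2p,\max(p,a)\}$ otherwise. The region with score at most $c$ has area $c$ if $c\ge a$, and $c(1+b)/2$ if $c<a$. The v-value is therefore $p$ when $p\ge a$. When $p<a$, it is at most $a$ and equals one of $p(1+b)/2$, $p(1+b)$ and $a$.

Let the first observation $(P_1,Q_1)$ be null, and fix the second at $(a,b)$. For the leave-one-out v-values, the event $\{v_2=a\}$ is almost surely the event $\{P_1\le a\}$. Hence
$$\Pr(v_1\le a\mid v_2=a)=1,$$
however small $a$ is.

## 2 | REVIEW OF v-VALUES

### 2.1 | Definitions

We observe $X_i=(P_i,Q_i)\in[0,1]\times[0,1]^k$ for $i=1,\dots,n$, where $k\ge1$, and write $d=k+1$. As in the theorem of Liley and Wallace, the null law $\mu_0$ is known. We call $i$ *null* if $X_i\sim\mu_0$ independently of the remaining observations $X_{-i}$, whose joint law is arbitrary.

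A *procedure* is a possibly randomised map from the data to $(v_1,\dots,v_n)\in[0,1]^n$. We consider three properties, each required for all $t\in[0,1]$ whenever $i$ is null:
$$
\begin{aligned}
&\text{marginally valid:}&&\Pr(v_i\le t)\le t,\\
&\text{conditionally valid:}&&\Pr(v_i\le t\mid v_{-i},X_{-i})\le t,\\
&\text{exact:}&&\Pr(v_i\le t\mid v_{-i},X_{-i})= t.
\end{aligned}
$$
Each implies the one above it. Under an exact procedure, the null v-values are independent uniforms, independent of the non-null v-values.

A *v-map* is a function $u:[0,1]^d\to[0,1]$ with $\mu_0(u\le t)\le t$ for all $t\in[0,1]$. It is *exact* if equality holds. Any score $c$ gives the v-map $u(x)=\mu_0\{x':c(x')\le c(x)\}$. The theorem of Liley and Wallace is this statement for a fixed cFDR score.

### 2.2 | Optimal procedure

The assumptions in this subsection are used only to study power.

Let $(H_i,X_i)$ be independent and identically distributed (IID), with $\Pr(H_i=0)=\pi_0$ and $X_i\sim\mu_0$ given $H_i=0$. The value $H_i=1$ denotes an association. We take $\mu_0$ to be uniform. When $P$ is uniform and independent of a continuous $Q$ under the null, this is arranged by transforming $Q$. Write $f$ for the density of $X_i$, so that associations have sub-density $f-\pi_0$.

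Fix an interval $T=[t_0,t_1]$ with $0<t_0<t_1<1$, and constants
$$\beta\ge1,\quad B>0,\quad 0<\gamma<1,\quad 0<\kappa<1<K,\quad 0<\eta<\min(t_0,1-t_1).$$
Positive constants $c,C,N_0$ below depend only on these, $T$ and $k$.

Put $\Omega=T\times[0,1]^k$ and $l_0(t,q)=t$. Let $\|\cdot\|$ be the $L^2(\Omega)$ norm. Let $\|\cdot\|_\beta$ be the Hölder norm, which for integer $\beta$ requires Lipschitz derivatives of order $\beta-1$. The set $\mathcal L$ of *L-curves* consists of the functions $l$ on $\Omega$ with
$$\int l(t,q)\,dq=t,\qquad \eta\le l\le1-\eta,\qquad \|l-l_0\|_\beta\le B,$$
and $l(t',q)-l(t,q)\ge\gamma(t'-t)$ for $t<t'$. It is convex, and it is compact in $L^2(\Omega)$ by the Arzelà–Ascoli theorem.

A parameter $\varepsilon\in(0,1]$, which may depend on $n$, describes sparsity. Extend $l$ to $t\in[0,1/\varepsilon]$ by setting $l(0,q)=0$ and $l(t,q)=t$ for $t\ge1$, and interpolating linearly on $[0,t_0]$ and $[t_1,1]$. Define $\tau_l$ and $u_l$ by
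$$\varepsilon\, l\{\tau_l(p,q),q\}=p,\qquad u_l=\varepsilon\tau_l .$$
The region $\{u_l\le\varepsilon t\}=\{p\le\varepsilon l(t,q)\}$ has volume $\varepsilon t$, so $u_l$ is an exact v-map.

Let $\mathcal F_\varepsilon$ be the class of models satisfying:

1. $1-\pi_0\le K\varepsilon$, and $f$ is non-increasing in $p$.
2. $\kappa(y'-y)\le f(\varepsilon y,q)-f(\varepsilon y',q)\le K(y'-y)$ for $\eta\le y<y'\le1-\eta$.
3. For some $l^*\in\mathcal L$ and some function $\lambda$, we have $f\{\varepsilon l^*(t,q),q\}=\lambda(t)$ on $\Omega$.

Thus the contours of $f$ are smooth, although $f$ may be unbounded. The expected number of associations is of order
$$N=n\varepsilon .$$
One example is $f=\pi_0+w(q)(p/\varepsilon)^{-b(q)}1\{p\le\varepsilon\}$, with smooth $w>0$ and $0<b<1$. For small enough $t_1$, it lies in $\mathcal F_\varepsilon$ with constants free of $\varepsilon$.

By the Neyman–Pearson lemma, $u^*=u_{l^*}$ gives a most powerful test at each level $\varepsilon t$, $t\in T$. These levels have the order of the B-H threshold when the number of rejections has order $N$. We define the *regret* of a procedure as
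$$\operatorname{Reg}=\frac1N\sum_{i=1}^n\int_T\Big[\Pr\{H_i=1,\,u^*(X_i)\le\varepsilon t\}-\Pr\{H_i=1,\,v_i\le\varepsilon t\}\Big]dt. \tag{1}$$
It measures the true discoveries lost relative to the oracle, as a fraction of $N$.

## 3 | MAP FROM OBSERVATIONS TO JOINTLY VALID v-VALUES

Partition the indices into fixed batches, processed in order. Each batch produces v-values and a *release*. For each batch, using only earlier releases, choose a v-map $u$ and one of the following rules. All choices are measurable, and all auxiliary randomness is independent.

**Rule A (noisy sum).** Choose a finite-dimensional statistic $z$ and numbers $\delta,\delta'\ge0$ with
$$\sup_x\|z(x)\|_1\le\delta,\qquad \big\|E_{\mu_0}\{z(X)\mid u(X)\}\big\|_1\le\delta'. \tag{2}$$
Release $W=\sum_i z(X_i)+\zeta$, where the sum is over the batch and $\zeta$ has independent standard logistic coordinates. Report
$$v_i=\min\{1,\ e^{2\delta'+\delta^2}u(X_i)\}.$$

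**Rule B (independent messages).** Choose a randomised function of $X$ that is independent of $u(X)$ when $X\sim\mu_0$. Apply it separately to each observation in the batch and release the results. Report $v_i=u(X_i)$.

**Theorem 3.1.** *For any null law $\mu_0$, every procedure of this form is conditionally valid. If it uses only Rule B and exact v-maps, it is exact.*

*Proof.* Fix a null $i$. Condition on $X_{-i}$ and on all auxiliary randomness except the noise $\zeta$ of its batch (Rule A) or the randomness in its own message (Rule B). The choices for this batch are now fixed, and $X_i$ still has law $\mu_0$. Moreover, $v_{-i}$ is a function of $W$ under Rule A, and of the message of $i$ under Rule B.

Under Rule B, that message is independent of $u(X_i)$, and both claims follow.

Under Rule A, let $g$ be the density of $\zeta$, and put $y=W-\sum_{j\ne i}z(X_j)$, summing over the batch. Given $W$, the density of $X_i$ with respect to $\mu_0$ is proportional to $L(x)=g\{y-z(x)\}/g(y)$.

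The logistic log-density has first derivative in $[-1,1]$ and second derivative in $[-1/2,0]$. With $\xi(x)=-\langle\nabla\log g(y),z(x)\rangle$, Taylor's theorem gives
$$\xi-\delta^2/4\le\log L\le\xi .$$
For fixed $y$, (2) gives $|\xi|\le\delta$ and $|E_{\mu_0}(\xi\mid u)|\le\delta'$. By Jensen's inequality and Hoeffding's lemma,
$$e^{-\delta'-\delta^2/4}\le E_{\mu_0}(L\mid u)\le e^{\delta'+\delta^2/2}.$$
Hence
$$\Pr\{u(X_i)\le t\mid W\}=\frac{E_{\mu_0}(L\,1\{u\le t\})}{E_{\mu_0}L}\le e^{2\delta'+\delta^2}t,$$
which proves the claim. $\square$

**Remark 3.2.** One batch with $z=0$ and $\delta=\delta'=0$ is the fixed-map setting of Liley and Wallace. If $z$ is $\delta$ times a vector of grid-cell indicators and $\delta'=\delta$, the releases are noisy counts, from which cFDR regions can be fitted. Our optimal procedure instead has $\delta'=0$. It learns only from where observations lie *along* the current contours, and its correction is quadratic in $\delta$.

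**Corollary 3.3.** *Consider a conditionally valid procedure.*

1. *Suppose that there are $n_0$ true hypotheses, all null in the sense of Section 2.1. Then B-H at level $\alpha$ has false discovery rate (FDR) at most $\alpha n_0/n$, with equality for an exact procedure.*
2. *The null v-values are jointly stochastically larger than independent uniforms. In particular, the Šidák correction and the Fisher and Simes tests are valid.*
3. *Suppose instead that $(H_i,X_i)$ are IID with $\Pr(H_i=0,X_i\in\cdot)\le\mu_0(\cdot)$. Then B-H has FDR at most $\alpha$, even if $\mu_0$ is not the null law.*

*Proof.* We use the standard leave-one-out argument (Ferreira and Zwinderman, 2006). Let $n_i$ be the number of rejections when $v_i$ is replaced by zero. A true hypothesis $i$ contributes $1\{v_i\le\alpha n_i/n\}/n_i$ to the false discovery proportion. Since $n_i$ is a function of $v_{-i}$, the expected contribution is at most $\alpha/n$, with equality in the exact case.

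In part 3, the expected contribution on $\{H_i=0\}$ is at most its expectation when $X_i$ is redrawn from $\mu_0$, and so is at most $\alpha/n$.

For part 2, replace the null v-values by independent uniforms one at a time. No replacement decreases the expectation of a bounded, coordinatewise non-increasing function. $\square$

Part 3 applies when null p-values are uniform given $Q$, and $\mu_0$ is the product of the uniform law and the *marginal* law of $Q$.

Exact procedures can also be iterated. Suppose that a further covariate has a known null law and, for null $i$, is independent of $X_i$ and of the data for all other hypotheses. Paired with $v_i$, it forms a new null observation, so Theorem 3.1 applies again.

### 3.1 | Asymptotic properties of v-values

Let $\mathcal R_{\rm marg}$, $\mathcal R_{\rm cond}$ and $\mathcal R_{\rm exact}$ be the infima of $\sup_{\mathcal F_\varepsilon}\operatorname{Reg}$ over the three classes of procedures. Our main result is that the first two have the same order.

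**Theorem 3.4.** *For all $n$ and $\varepsilon\in(0,1]$ with $N=n\varepsilon\ge N_0$,*
$$c\,N^{-2\beta/(2\beta+d)}\le\mathcal R_{\rm marg}\le\mathcal R_{\rm cond}\le C\,N^{-2\beta/(2\beta+d)} .$$

Requiring independence changes the rate.

**Theorem 3.5.** *Under the same conditions, $c\,\Psi\le\mathcal R_{\rm exact}\le C\,\Psi$, where*
$$\Psi=\min\Big\{(\varepsilon N)^{-2\beta/(2\beta+d+1)},\ N^{-2\beta/(4\beta+d)}\Big\}.$$

The lower bounds cover all procedures in each class, whether or not they use batches or releases. The upper bounds are proved in Appendix A.1, and the lower bounds in Appendices A.2 and A.3.

### 3.2 | Algorithm

We increase power by gradient steps in $\mathcal L$. For the current curve $l$, write $\tau=\tau_l$ and
$$G(t,q)=f\{\varepsilon l(t,q),q\}.$$
Let $\dot l=\partial l/\partial t$, set to 1 where the derivative does not exist. Then $\dot l\ge\gamma$ on $\Omega$.

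Cut $T$ and each covariate axis into $M$ equal intervals. Let $(e_a)$ and $(\phi_b)$ be the orthonormal piecewise Legendre bases on $T$ and $[0,1]^k$, of degree less than $\beta$ in each coordinate. Set $e_a=0$ outside $T$, and $\phi_b^\circ=\phi_b-\int\phi_b$. The bases have $O(M)$ and $O(M^k)$ elements. Boundedly many $e_a$ or $\phi_b$ are non-zero at any point, so for some constant $C_1$,
$$\sum_a|e_a|\le C_1M^{1/2},\qquad\sum_b|\phi_b^\circ|\le C_1M^{k/2}. \tag{3}$$
From a batch of size $m$, we estimate $G_{ab}=\langle G,e_a\phi_b^\circ\rangle$ in one of two ways.

*Conditional version.* Put
$$Z_{ab}(x)=\frac{e_a\{\tau(x)\}\,\phi_b^\circ(q)}{\varepsilon\,\dot l\{\tau(x),q\}},\qquad \Lambda=\frac{C_1^2M^{d/2}}{\gamma\varepsilon},\qquad\delta=M^{-\beta}.$$
Use Rule A with $z=\delta Z/\Lambda$ and $\delta'=0$. Set $\widehat G_{ab}=\Lambda W_{ab}/(\delta m)$.

*Exact version.* For each observation, draw independent fair signs $\sigma=(\sigma_a)$ and put
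$$\xi(t)=\frac{\sum_a\sigma_ae_a(t)}{C_1M^{1/2}}\in[-1,1].$$
Let $\widetilde Q=Q$ with probability
$$1\{\tau\in T\}\,\frac{\gamma\{1+\xi(\tau)\}}{2\,\dot l(\tau,Q)},$$
and otherwise draw $\widetilde Q$ uniformly. Use Rule B with message $(\sigma,\widetilde Q)$. Let $\widehat G_{ab}$ be the batch average of
$$Z'_{ab}=\frac{2C_1M^{1/2}}{\gamma\varepsilon}\,\sigma_a\,\phi_b^\circ(\widetilde Q).$$

**ALGORITHM 1. Jointly valid v-values**

> 1. Set $\rho=1-\kappa/K$. Set $(d',\omega)=(d,\varepsilon)$ for the conditional version, or $(d+1,\varepsilon^2)$ for the exact version.
> 2. For $s=0,1,\dots$, take the next $m_s=\lceil\omega^{-1}\rho^{-s}\rceil$ observations, or all that remain.
> 3. Report their v-values and form the release, using $u=u_{l_s}$ and $M=M_s=\lfloor\rho^{-s/(2\beta+d')}\rfloor$.
> 4. If observations remain, put $\widehat G=\sum_{a,b}\widehat G_{ab}e_a\phi_b$. Let $l_{s+1}$ be the $L^2$ projection of $l_s+\widehat G/K$ onto $\mathcal L$, and continue.

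Appendix A.1 verifies the requirements of Rules A and B without using the model. Validity therefore holds even when the tuning constants are misspecified.

## 4 | RELATION TO OTHER METHODS

### 4.1 | Determination of rejection regions

Several methods learn regions and control the FDR for particular rejection rules. Alishahi et al. (2016), who also assume a known null law, grow a region using observations already rejected, and study its convergence to an oracle region. Lei and Fithian (2018) use masking, Ignatiadis and Huber (2021) use cross-weighting with censoring, and Fithian and Lei (2022) calibrate a separate threshold for each hypothesis.

The closest methods returning adaptive p-values are BONuS (Yang et al., 2021) and AdaDetect (Marandon et al., 2024), which hide the data among null draws. AdaDetect has finite-sample FDR control and oracle inequalities, and needs only a sample from the null law. Its p-values are positively dependent through a shared calibration sample. Such dependence can invalidate Fisher's test (Bates et al., 2023), which conditional validity rules out. To our knowledge, the minimax rates in Theorems 3.4 and 3.5 are new.

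### 4.2 | Randomisation and splitting

Rule A adapts the noise addition of differential privacy (Dwork et al., 2006). Rogers et al. (2016) and Zrnic and Jordan (2023) use privacy or stability to correct inference after selection. Tian and Taylor (2018) use logistic randomisation for selective inference.

The direct pure-privacy bound gives a correction linear in $\delta$. In our calculation this would require $\delta$ of order $M^{-2\beta}$, giving the smaller exponent $2\beta/(3\beta+d)$. We remove the linear term by orthogonalising the statistic, in the spirit of Neyman (1959).

Rule B belongs with data splitting (Habiger and Peña, 2014) and data fission (Leiner et al., 2021), and our message is a form of randomised response (Warner, 1965). Geometrically growing batches are standard in optimisation (Friedlander and Schmidt, 2012). The lower bounds use a hypercube of alternatives, as in Assouad (1983). Their additional ingredient is Lemma A.2, which turns independence into a reduction of Fisher information.

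## 5 | ASSESSMENT OF PERFORMANCE

The two terms in Theorem 3.5 are equal at
$$\varepsilon_*=N^{-(2\beta-1)/(4\beta+d)}.$$
For $\varepsilon\le\varepsilon_*$, the optimal exact rate is attained by giving up a training sample. Its exponent is below $1/2$ for every $\beta$. For $\varepsilon\ge\varepsilon_*$, the optimal rate is attained by the exact version of Algorithm 1. Table 1 summarises the rates.

**TABLE 1.** Minimax regret

| Requirement | Sparsity | Order of regret | $\beta=2$, one covariate |
|---|---|---|---|
| Marginal validity | any | $N^{-2\beta/(2\beta+d)}$ | $N^{-2/3}$ |
| Conditional validity | any | $N^{-2\beta/(2\beta+d)}$ | $N^{-2/3}$ |
| Exactness | $\varepsilon$ fixed | $N^{-2\beta/(2\beta+d+1)}$ | $N^{-4/7}$ |
| Exactness | $\varepsilon\le\varepsilon_*$ | $N^{-2\beta/(4\beta+d)}$ | $N^{-2/5}$ |

The slower rates are caused by independence rather than by uniformity. The lower bound uses only that, when all observations are null, each $v_i$ is uniform and independent of $(X_{-i},v_{-i})$. Conservative v-values with this independence can be made uniform by a randomised probability integral transform, which only decreases them. They therefore obey the same lower bound.

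## 6 | DISCUSSION

The inequality of Liley and Wallace can be made to hold conditionally on all other v-values, with regions learnt from the tested data. The resulting power approaches that of the oracle at the best rate available under marginal validity alone. Conditional validity suffices for the procedures in Corollary 3.3, while full independence has an unavoidable polynomial cost.

We retain the assumption of a known null law, relaxed only as in Corollary 3.3(3). Some such knowledge is necessary. A procedure that is marginally valid for every null law of $Q$, including point masses, is valid conditionally on $Q_i$. When $f$ is non-increasing in $p$, the Neyman–Pearson lemma then shows that it cannot improve on $P_i$.

Our results do not cover dependent null observations. The rates require the smoothness, sparsity scale and class constants to be specified, and concern power averaged over hypotheses and over a window of levels. We have not studied numerical implementation of the projection step.

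## APPENDIX

### A.1 | Convergence results

**Lemma A.1.** *For every $l\in\mathcal L$, the two versions in Section 3.2 satisfy Rules A and B, respectively. If the model is in $\mathcal F_\varepsilon$ and $m\omega\ge M^{2\beta+d'}$, then*
$$E\widehat G_{ab}=G_{ab},\qquad\sum_{a,b}\operatorname{Var}\widehat G_{ab}\le CM^{-2\beta}.$$

*Proof.* Change variables by $p=\varepsilon l(t,q)$. Under the null, $(\tau,Q)$ has density $\varepsilon\dot l$, so $Q$ given $\tau=t$ has density $\dot l(t,\cdot)$. Under $f$, the pair has density $\varepsilon G\dot l$ on $\Omega$.

*Conditional version.* By (3), $\|Z\|_1\le\Lambda$. Also
$$E_{\mu_0}(Z_{ab}\mid\tau=t)=\varepsilon^{-1}e_a(t)\int\phi_b^\circ=0,$$
so (2) holds with $\delta'=0$. Under $f$, we have $EZ_{ab}=G_{ab}$. The vector $Z$ vanishes unless $\tau\in T$, which has probability at most $(1+K)\varepsilon$. Adding the sampling and logistic variances gives
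$$\sum_{a,b}\operatorname{Var}\widehat G_{ab}\le C\Big(\frac{\Lambda^2\varepsilon}{m}+\frac{\Lambda^2M^d}{\delta^2m^2}\Big)\le C\Big\{\frac{M^d}{m\varepsilon}+\frac{M^{2d+2\beta}}{(m\varepsilon)^2}\Big\}\le CM^{-2\beta}.$$

*Exact version.* Under the null, given $\sigma$ and $\tau=t$, the retained covariates have sub-density $1\{t\in T\}\gamma\{1+\xi(t)\}/2$. This is constant in $q$. Thus $\widetilde Q$ is uniform given $(\sigma,\tau)$, and the message is independent of $\tau$.

Under $f$, replaced covariates contribute zero to the mean of $\phi_b^\circ$, so
$$E\{\phi_b^\circ(\widetilde Q)\mid\sigma\}=\tfrac12\varepsilon\gamma\,\langle G,(1+\xi)\phi_b^\circ\rangle .$$
Multiplying by $\sigma_a$ and averaging over the signs gives $EZ'_{ab}=G_{ab}$. By (3), $\|Z'\|_2^2\le CM^{d+1}/\varepsilon^2$. Dividing by $m$ gives the variance bound. $\square$

*Proof of the upper bounds in Theorems 3.4 and 3.5.* Validity follows from Lemma A.1 and Theorem 3.1. Put $r=2\beta/(2\beta+d')<1$ and $\Delta_s=l_s-l^*$. Note that $m_s\omega\ge M_s^{2\beta+d'}$ and $M_s^{-2\beta}\le C\rho^{rs}$.

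*Step 1: convergence of the curves.* Let $\Pi$ be the orthogonal projection onto the span of the $e_a\phi_b$. Let $\Gamma$ be the orthogonal projection that subtracts the mean over $q$. They commute, because the span of the $\phi_b$ contains the constants. Hence $\Pi^\circ=\Pi\Gamma$ is an orthogonal projection. By Lemma A.1, $\widehat G$ has mean $\Pi^\circ G$ given the earlier batches.

By conditions 2 and 3 of Section 2.2, $G=\lambda-w\Delta_s$ for a function $w$ with values in $[\kappa,K]$. Since $\Gamma\lambda=0$ and $\Gamma\Delta_s=\Delta_s$,
$$\Delta_s+\Pi^\circ G/K=\Pi^\circ\{(1-w/K)\Delta_s\}+(I-\Pi)\Delta_s .$$
The two terms are orthogonal. The first has norm at most $\rho\|\Delta_s\|$. The second has norm at most $CM_s^{-\beta}$, by Taylor approximation on each cell, since $\|\Delta_s\|_\beta\le2B$.

Projection onto $\mathcal L$ does not increase the distance to $l^*$. Adding the variance from Lemma A.1, we obtain
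$$E\|\Delta_{s+1}\|^2\le\rho^2E\|\Delta_s\|^2+C\rho^{rs}.$$
As $\rho^2<\rho^r$, induction gives
$$E\|\Delta_s\|^2\le C\rho^{rs}. \tag{4}$$

*Step 2: regret.* For a fixed $l$, the identity $\int(l-l^*)\,dq=0$ gives
$$
\begin{aligned}
&\frac1\varepsilon\int_T\big[\Pr(H=1,u^*\le\varepsilon t)-\Pr(H=1,u_l\le\varepsilon t)\big]dt\\
&\qquad=\int_\Omega\int_{l(t,q)}^{l^*(t,q)}\{f(\varepsilon y,q)-\lambda(t)\}\,dy\,dq\,dt\le\frac K2\|l-l^*\|^2 .
\end{aligned}
$$
The correction in Rule A affects only $t\in[\tau,e^{\delta^2}\tau)\cap[0,1]$, a set of length at most $\delta^2$. It therefore adds at most $(1-\pi_0)\delta^2/\varepsilon\le KM_s^{-2\beta}$.

Batch $s$ is independent of $l_s$. By (4), each of its observations contributes at most $C\rho^{rs}/n$ to (1). Suppose that $n\omega\ge1$, and let $S$ be the last batch. Then $\rho^{-S}\le n\omega/\rho$ and $m_s\le2\omega^{-1}\rho^{-s}$, so
$$\operatorname{Reg}\le\frac{C}{n\omega}\sum_{s\le S}\rho^{-(1-r)s}\le C(n\omega)^{-r}.$$
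This proves the upper bound in Theorem 3.4. It also gives the first term of $\Psi$ when $\varepsilon N\ge1$. When $\varepsilon N<1$, the second term is the smaller.

*Step 3: sample splitting.* Take $r=2\beta/(2\beta+d)$, and let $S$ be the least integer with $\rho^{-S}\ge N^{1/(1+r)}$. Run the conditional version on batches $0,\dots,S-1$, but replace their v-values by fresh uniforms. Report $u_{l_S}(X_i)$ for any remaining observations. This procedure is exact.

The training batches contain a fraction at most $CN^{-r/(1+r)}$ of the observations, each contributing at most $K/n$ to (1). By (4), the others together contribute at most $C\rho^{rS}\le CN^{-r/(1+r)}$. Finally, $r/(1+r)=2\beta/(4\beta+d)$. $\square$

### A.2 | Information available to an exact procedure

Let $f=f_\theta$ be bounded densities with $f\ge1/2$. Suppose that they are continuously differentiable in a scalar $\theta$, with uniformly bounded derivative $f'$. Let $E_0$ denote expectation when all observations are independent and uniform. Let $E^{(i)}$ denote expectation when they are independent, $X_i$ is uniform and the others have density $f$.

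**Lemma A.2.** *Let $\chi\ge-1/4$ be bounded with $\int_0^1\chi=0$, and put $g_j=f(X_j)+\chi(v_j)$. Let $Y$ be a function of $(X_i,v_i)$, not depending on $\theta$, with $|Y|\le1_R(X_i)$ for a set $R$. If $\chi=0$, or if the procedure is exact, then*
$$\Big(\frac{d}{d\theta}E^{(i)}Y\Big)^2\le\mu_0(R)\sum_{j\ne i}E^{(j)}\Big\{\frac{1_R(X_i)}{f(X_i)}\,\frac{f'(X_j)^2}{g_j}\Big\}.$$

*Proof.* Under either hypothesis, $E_0\{\Xi\,\chi(v_j)\}=0$ for every bounded function $\Xi$ of $(X_{-j},v_{-j})$. Hence
$$E_0(\Xi\,g_j)=E_0\{\Xi\,f(X_j)\}. \tag{5}$$
Differentiate $E^{(i)}Y=E_0\{Y\prod_{j\ne i}f(X_j)\}$, and apply (5) to each undifferentiated factor in turn. This gives
$$\frac{d}{d\theta}E^{(i)}Y=E_0\Big(Y\,S\prod_{j\ne i}g_j\Big),\qquad S=\sum_{j\ne i}\frac{f'(X_j)}{g_j}.$$
Every $g_j$ is at least $1/4$. By the Cauchy–Schwarz inequality, the squared derivative is at most
$$E_0\Big\{1_R(X_i)\prod_{j\ne i}g_j\Big\}\;E_0\Big\{1_R(X_i)\,S^2\prod_{j\ne i}g_j\Big\}.$$
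The first factor equals $\mu_0(R)$, by (5).

Expand $S^2$ in the second factor. In a cross term, both denominators cancel against the product. By (5), the remaining factors $g_j$ can be replaced by $f(X_j)$. The term therefore equals $\mu_0(R)(\int f')^2=0$. In the $j$th diagonal term, the same replacement for all indices other than $i$ and $j$ gives the stated summand. $\square$

### A.3 | Lower bounds

Fix a procedure, and set
$$h=\begin{cases}N^{-1/(2\beta+d)}&\text{in the marginally valid case},\\[2pt] \min\{(\varepsilon N)^{-1/(2\beta+d+1)},\,N^{-1/(4\beta+d)}\}&\text{in the exact case}.\end{cases}$$
It suffices to find a model with $\operatorname{Reg}\ge ch^{2\beta}$. We take $N_0$ large enough that $h$ is small.

*Step 1: a family of models.* Choose a smooth function $\psi$, compactly supported in $(0,1)^d$, with $|\psi|\le1$ and $\int\psi(t,q)\,dq=0$ for every $t$. Require also that $\psi=1$ on a neighbourhood of a closed cube of volume $V>0$.

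Let $T'$ be the middle third of $T$. Place at least $ch^{-d}$ disjoint cubes of side $h$ in $T'\times[0,1]^k$. Multiplying their first coordinate by $\varepsilon$ gives rectangles $R$ in the observation space, each of volume $\nu=\varepsilon h^d$. Let $\psi_R$ be $\psi$ translated and dilated to the cube corresponding to $R$. For $\theta=(\theta_R)$ with entries in $[-1,1]$, put
$$l_\theta=l_0+Ah^\beta\sum_R\theta_R\psi_R,\qquad\tau_\theta=\tau_{l_\theta},$$
$$\pi_0=1-\varepsilon/2,\qquad f_\theta=\pi_0+(1-\tau_\theta)_+ .$$
Here $0<A<V/72$ is a sufficiently small constant.

Derivatives of order $j\le\lceil\beta\rceil$ of $l_\theta-l_0$ are bounded by $CAh^{\beta-j}$. Hence $\|l_\theta-l_0\|_\beta\le CA$ and, since $\beta\ge1$, $|\dot l_\theta-1|\le CA$. For small $A$, the function $l_\theta(\cdot,q)$ is increasing and maps the first side of each cube onto itself whenever $q$ lies in that cube's covariate range. It is the identity elsewhere. Thus $l_\theta\in\mathcal L$.

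Since $\varepsilon\tau_\theta$ is uniform under $\mu_0$, we have $\int f_\theta=1$. On $(0,1)$, the slope of $y\mapsto f_\theta(\varepsilon y,q)$ is $-1/\dot l_\theta$. For small $A$, the model therefore lies in $\mathcal F_\varepsilon$, with $l^*=l_\theta$ and $f_\theta\ge1/2$. Implicit differentiation gives
$$|\partial f_\theta/\partial\theta_R|\le2Ah^\beta1_R. \tag{6}$$

Let $R^+\subset R$ correspond to the cube of volume $V$, so that $\mu_0(R^+)=V\nu$. For small $A$, a shift of size $Ah^\beta\le Ah$ stays within the plateau of $\psi_R$. Hence
$$\tau_\theta(p,q)=p/\varepsilon-Ah^\beta\theta_R\quad\text{on }R^+. \tag{7}$$

*Step 2: regret dominates squared error.* Define
$$D_i=\min\{1,|v_i/\varepsilon-\tau_\theta(X_i)|\},\qquad\mathcal E_R(\theta)=\frac1{n\nu}\sum_iE^{(i)}\{1_R(X_i)D_i^2\}.$$
The $i$th integrand in (1) is $E^{(i)}\{(1-\tau_\theta)_+J_t\}$, where $\tau_\theta=\tau_\theta(X_i)$ and
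$$J_t=1\{\tau_\theta\le t\}-1\{v_i\le\varepsilon t\}.$$
Marginal validity gives $E^{(i)}J_t\ge0$. The integrand is therefore at least
$$E^{(i)}\big[\{(1-\tau_\theta)_+-(1-t)\}J_t\big]=E^{(i)}\big\{|t-\min(\tau_\theta,1)|\,|J_t|\big\}.$$
If $X_i\in R$, then $\tau_\theta\in T'$. The integral over $t\in T$ of the last quantity in braces is then at least $\frac12\min(D_i,|T|/3)^2\ge|T|^2D_i^2/18$. It follows that
$$\operatorname{Reg}\ge\frac{|T|^2}{18}\,h^d\sum_R\mathcal E_R(\theta). \tag{8}$$

*Step 3: small error reveals $\theta_R$.* Fix $R$. Let $[\,\cdot\,]_1$ denote truncation to $[-1,1]$, and put
$$Y_i=1_{R^+}(X_i)\Big[\frac{P_i-v_i}{\varepsilon Ah^\beta}\Big]_1,\qquad F(\theta)=\frac1{n\nu}\sum_iE^{(i)}Y_i .$$
By (7) and $Ah^\beta\le1/2$, we have $|Y_i-\theta_R1_{R^+}(X_i)|\le1_R(X_i)D_i/(Ah^\beta)$. By Cauchy–Schwarz,
$$|F(\theta)-V\theta_R|\le\frac{\mathcal E_R(\theta)^{1/2}}{Ah^\beta}. \tag{9}$$

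*Step 4: $F$ varies slowly.* We claim that
$$(\partial F/\partial\theta_R)^2\le648A^2\{1+h^{-2\beta}\mathcal E_R(\theta)\}. \tag{10}$$
Lemma A.2, (6) and Cauchy–Schwarz over $i$ give
$$\Big(\frac{\partial F}{\partial\theta_R}\Big)^2\le4A^2h^{2\beta}\sum_jE^{(j)}\Big\{\frac{1_R(X_j)U_j}{g_j}\Big\},\qquad U_j=\frac1{n\nu}\sum_{i\ne j}\frac{1_R(X_i)}{f_\theta(X_i)}. \tag{11}$$
Under $E^{(j)}$, the variable $U_j$ is independent of $X_j$. Its mean is at most 1, and its variance is at most $2/(n\nu)$. Note that $n\nu=Nh^d$.

In the marginally valid case, take $\chi=0$. Then $g_j\ge1/2$, and (11) is at most $8A^2Nh^{2\beta+d}=8A^2$.

In the exact case, let $\varepsilon t_R$ be the midpoint of the first side of $R$. Let $b$ be the Cauchy density with centre $\varepsilon t_R$ and scale $\varepsilon h$, conditioned on $[0,1]$. Take $\chi=(b-1)/4$. Then $g_j\ge\{1+b(v_j)\}/4$, so
$$\frac1{g_j}\le\min\Big[4,\ 4\pi\varepsilon\Big\{h+\frac{(v_j/\varepsilon-t_R)^2}{h}\Big\}\Big].$$
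On $\{X_j\in R\}$, we have $|\tau_\theta(X_j)-t_R|\le h$. Using the first bound when $D_j=1$ and the second otherwise,
$$\frac1{g_j}\le12\pi\varepsilon h+\frac{8\pi\varepsilon D_j^2}{h}+4D_j^2\le40(\varepsilon h+h^{2\beta})(1+h^{-2\beta}D_j^2),$$
where the last step uses $\beta\ge1$ and $h\le1$.

Also $U_j/g_j\le2/g_j+4(U_j-2)_+$. Since $4(x-1)_+\le x^2$ and $E^{(j)}U_j\le1$,
$$4E^{(j)}(U_j-2)_+\le\operatorname{Var}U_j\le2/(n\nu).$$
Thus (11) is at most
$$320A^2Nh^{2\beta+d}(\varepsilon h+h^{2\beta})(1+h^{-2\beta}\mathcal E_R)+8A^2h^{2\beta}.$$
Our choice of $h$ gives $Nh^{2\beta+d}(\varepsilon h+h^{2\beta})\le2$. This proves (10).

*Step 5: averaging.* Draw the coordinates of $\theta$ independently from the equal mixture of a point mass at $-1$, a point mass at $1$ and the uniform law on $[-1,1]$. Let $\bar{\mathcal E}_R$ be the mean of $\mathcal E_R(\theta)$. Conditionally on any one of the three components for $\theta_R$, this mean is at most $3\bar{\mathcal E}_R$.

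Apply (9) at $\theta_R=\pm1$, and integrate the derivative bound (10) between these values. Averaging over the other coordinates and using Jensen's inequality gives
$$2V\le\frac{2(3\bar{\mathcal E}_R)^{1/2}}{Ah^\beta}+2A\big\{648(1+3h^{-2\beta}\bar{\mathcal E}_R)\big\}^{1/2}.$$
If $\bar{\mathcal E}_R\le V^2A^2h^{2\beta}/12$, the right side is at most $V+72A<2V$, a contradiction. Hence $\bar{\mathcal E}_R\ge ch^{2\beta}$ for every $R$.

There are at least $ch^{-d}$ rectangles, so by (8) the average regret over $\theta$ is at least $ch^{2\beta}$. Some model in $\mathcal F_\varepsilon$ therefore has regret at least this large. This completes the proofs of Theorems 3.4 and 3.5. $\square$
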